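\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{corollary}
\declaretheorem[style=definition]{definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cb}{\bar{c}}

\title{A Short Proof that Exploration Homogenizes\\ Content in Exposure Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommender systems explore by randomizing what they show, and creators adapt
to this randomness. The main theorem of Hron, Krauth, Jordan, Kilbertus, and Dean
on \emph{exposure games} says that, with enough exploration, it is an approximate
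equilibrium for all creators to target the average user. We prove the full
theorem in a few lines from $e^t\le 1+t+t^2$ (for $|t|\le1$) and Jensen's
inequality, by showing that this strategy secures an equal share of exposure
against \emph{any} competitors. The argument also gives more: the equilibrium is
exact and unique above an explicit temperature that does not depend on the number
of creators. Separately, we show that their existence theorem for mixed
equilibria fails at zero temperature, and we prove a corrected version.
\end{abstract}

\section{Introduction}

A platform that randomizes its recommendations gives niche items more chances to
be seen. It also makes it harder for a niche item to reach the users it was made
for. Creators who are paid for exposure respond to both effects, so the amount of
randomness shapes what gets produced.

\citet{hron} model this competition as an \emph{exposure game}
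(Section~\ref{sec:setting}). Their central theoretical finding is that strong
exploration drives all creators towards the average user. This is their
Theorem~3, which underlies their conclusions on content diversity and is tested
in their clustering experiment. We refer to it as the main theorem.

We give a simpler proof of this theorem (Section~\ref{sec:main}). The original
proof estimates the gradient of the utility of a creator who \emph{leaves} the
average. We bound the utility of a creator who \emph{stays}. That creator never
receives less than an equal share, and since total exposure is fixed, no one can
gain by leaving. Every clause of the theorem follows at once, with zero error.

Section~\ref{sec:mixed} concerns the other general theorem of \citet{hron}, their
Theorem~1, which asserts that mixed equilibria always exist. It cannot be proved
as stated: we give a counterexample with two creators and three users, together
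with a corrected statement. The proof of the main theorem is independent of this
part.

\subsection{Setting and notation}\label{sec:setting}

Users (\emph{consumers}) and items are vectors in $\R^d$, and each creator
(\emph{producer}) supplies one item.

\begin{definition}[\citealp{hron}]
Fix a probability distribution $P_c$ on $\R^d$, a number of producers $n\ge2$,
and a temperature $\tau\ge0$. In the associated \emph{exposure game}, producer $i$
picks a unit vector $s_i\in S^{d-1}$ and receives
$u_i(s)=\E_{c\sim P_c}[p_i(c)]$. For $\tau>0$ (\emph{softmax}),
\[
 p_i(c)=\frac{\exp(\langle c,s_i\rangle/\tau)}
             {\sum_{j=1}^n\exp(\langle c,s_j\rangle/\tau)} .
\]
For $\tau=0$ (\emph{hardmax}), $p_i(c)$ is the limit as $\tau\downarrow0$: the
consumer is split evenly among the producers with the highest score
$\langle c,s_j\rangle$.
\end{definition}

In both cases $\sum_i u_i(s)=1$. We write $u_i(v,s_{\setminus i})$ for the utility
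of producer $i$ after $s_i$ is replaced by $v$. A profile is an
\emph{$\epsilon$-pure Nash equilibrium} ($\epsilon$-PNE) if no such replacement
gains more than $\epsilon$. If producers draw their items independently from Borel
probability measures and utilities are averaged, the same condition defines an
\emph{$\epsilon$-mixed Nash equilibrium} ($\epsilon$-MNE). We drop the prefix when
$\epsilon=0$.

When $P_c$ has compact support and nonzero mean, we put
\[
 m\coloneqq\|\E[c]\|,\qquad
 R\coloneqq\max_{c\in\supp P_c}\|c\|,\qquad
 \cb\coloneqq\frac{\E[c]}{m},\qquad
 \hat c\coloneqq\tfrac1n\bigl(1-\tfrac1n\bigr)\E[c].
\]
Each producer earns $1/n$ at $(\cb,\dots,\cb)$, so the set of weakly better
responses to this profile is
\[
 \Psi(\cb)\coloneqq\{v\in S^{d-1}: u_1(v,\cb,\dots,\cb)\ge 1/n\}.
\]

\subsection{Related work}

The only earlier proof of the main theorem we know is that of
\citet[Appendix~A.1]{hron}. It combines (i)~the mean value theorem, (ii)~a lemma on
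uniform convergence of rescaled utility gradients as $\tau\to\infty$, and (iii)~a
further estimate, splitting the gradient into radial and tangential parts, to
locate $\Psi(\cb)$. Our proof needs none of these steps.

Closest to our method is the competitive optimality of the log-optimal portfolio
\citep{bell}. Its return $S^*$ satisfies $\E[S/S^*]\le1$ for the return $S$ of every
rival portfolio, which yields optimality in games of relative wealth. We borrow
this use of an expected ratio, with the softmax weights in place of returns.
Convexity of a player's share in the rivals' weights also underlies socially
concave games \citep{evendar}, which \citet{madmon} apply to content ranking with
concave activation functions. \citet{yao} prove uniqueness of PNE under softmax
ranking, assuming convex strategy sets and a concavity condition that inner
product scores do not satisfy. Neither result applies to exposure games.

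That sufficiently noisy choice makes competitors agglomerate is a classical theme
in location theory \citep{depalma} and probabilistic voting
\citep{lin,mckelvey,schofield}. Our contribution is the short global argument for
exposure games.

Finally, our hardmax counterexample is a game without a value in the spirit of
\citet{sion}. It reweights the three equally spaced consumers that \citet{hron} use
to rule out \emph{pure} equilibria. \citet{frongillo} study a class of
nearest-position games that contains this example. Their introduction announces
symmetric mixed equilibria for all $n$; the example shows that this statement also
needs a restriction, and does not bear on their results for large $n$. Our
corrected existence statement follows the finite approximation method of
\citet{dasgupta} and \citet{simon}.

\section{Equilibria at high and low temperature}

We first treat the main theorem and its temperature threshold, and then turn to
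mixed equilibria. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Approximate and exact Nash equilibria}\label{sec:main}

The statement to be proved is the following.

\begin{restatable}[Hron et al., Theorem 3]{theorem}{mainThm}\label{thm:main}
Let $P_c$ have compact support and nonzero mean, and let $\epsilon>0$. There is
$\tau_0>0$ such that for every $\tau\ge\tau_0$:
\begin{enumerate}
\item[(a)] the profile $(\cb,\dots,\cb)$ is an $\epsilon$-PNE;
\item[(b)] the least $\epsilon_\tau$ for which it is an $\epsilon_\tau$-PNE is at
most $\epsilon/\tau$;
\item[(c)] provided $\epsilon<\|\hat c\|$, the set $\Psi(\cb)$ lies in the ball of
radius $\delta=2\epsilon/(\|\hat c\|-\epsilon)$ about $\cb$, and the radius can be
taken to zero as $\tau\to\infty$.
\end{enumerate}
\end{restatable}

The proof (Appendix~\ref{app:main}) compares the softmax weight of an item $v$ with
that of $\cb$ through the expected ratio
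\begin{equation}\label{eq:M}
 M(v)\coloneqq\E\bigl[\exp(\langle c,v-\cb\rangle/\tau)\bigr].
\end{equation}
Because $v$ and $\cb$ are unit vectors, the linear term of the exponential has mean
$-m\|v-\cb\|^2/(2\tau)$. For $\tau>2R^2/m$ this outweighs the remaining terms, so
$M\le1$. Jensen's inequality then guarantees at least $1/n$ to anyone who plays
$\cb$.

The original argument bounds its error by a multiple of $\|v-\cb\|$, which
dominates the quadratic loss near $\cb$. This is the source of $\epsilon$ and
$\delta$. Our error is itself quadratic, so both disappear. Since the guarantee
holds against arbitrary competitors, it also gives uniqueness.

\begin{restatable}{corollary}{uniqueCor}\label{cor:unique}
Let $P_c$ have compact support and nonzero mean, and let $\tau>2R^2/m$. For every
$n\ge2$, the profile $(\cb,\dots,\cb)$ is a PNE with $\Psi(\cb)=\{\cb\}$, and there
is no other MNE.
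\end{restatable}

\subsection{The temperature threshold}\label{sec:threshold}

We chose the threshold $2R^2/m$ to keep the proof elementary. Estimating $M$ by
Hoeffding's lemma instead gives the best threshold that depends only on $m$ and the
diameter of the support.

\begin{restatable}{proposition}{sharpProp}\label{prop:sharp}
Corollary~\ref{cor:unique} holds for all $\tau>D^2/(4m)$, where $D$ is the diameter
of $\supp P_c$. Conversely, for any $m,D>0$ there is a distribution on $\R^2$ with
these parameters such that, whenever $0<\tau<D^2/(4m)$, the profile
$(\cb,\dots,\cb)$ fails to be a PNE for all sufficiently large $n$.
\end{restatable}

\subsection{Mixed Nash equilibria}\label{sec:mixed}

\citet[Theorem~1]{hron} assert the existence of an MNE in all exposure games, citing
\citet{glicksberg} for $\tau>0$ and \citet{simon} for $\tau=0$. With ties split
evenly, as in their own hardmax calculations (their Appendix~A.2), the second case
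is false.

\begin{restatable}{proposition}{counterProp}\label{prop:counter}
Let $n=d=2$ and $\tau=0$. Let $c_1,c_2,c_3$ be the unit vectors at angles
$0,\frac{2\pi}3,\frac{4\pi}3$, and let
$P_c=\frac1{11}(5\delta_{c_1}+3\delta_{c_2}+3\delta_{c_3})$. This game has no
$\epsilon$-MNE for any $0\le\epsilon<1/88$.
\end{restatable}

Every mixed strategy in this game is beaten either by $c_1$ or by a point just past
$c_2$. The failure requires a positive mass of consumers pointing in exactly the
same direction.

\begin{restatable}{proposition}{existProp}\label{prop:exist}
An exposure game has a symmetric MNE if $\tau>0$, or if $\tau=0$ and
$P_c(\{\lambda x:\lambda>0\})=0$ for every $x\in S^{d-1}$.
\end{restatable}

\section{Discussion}

At high temperature, homogeneous content has a simple explanation: targeting the
average consumer is safe. It secures an equal share of exposure, and strictly more
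as soon as any competitor does something else. Above the threshold, the collapse
onto $\cb$ is therefore complete, and adding producers cannot undo it.

For a pre-deployment audit, the condition $\tau>D^2/(4m)$ can be checked directly
from the user embeddings. It is sharp only in the worst case, so a particular game
may collapse at a lower temperature. Our argument relies on the unit norm
constraint and on a fixed total of exposure, and it does not describe the
specialized equilibria that can appear below the threshold.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The main theorem}\label{app:main}

\mainThm*

\begin{proof}
Let $\tau>2R^2/m$. Since $m\le R$, this implies $\tau>2R$.

\textbf{(I) The expected ratio is at most one.}
For $v\in S^{d-1}$, the variable $t=\langle c,v-\cb\rangle/\tau$ satisfies
$|t|\le R\|v-\cb\|/\tau\le1$ almost surely, so
$e^t\le1+t+t^2\sum_{k\ge2}1/k!\le1+t+t^2$. Using $\E[c]=m\cb$ and
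$\langle\cb,v-\cb\rangle=-\frac12\|v-\cb\|^2$, we get
\begin{equation}\label{eq:ratio}
 M(v)=\E[e^t]
 \le1-\Bigl(\frac{m}{2\tau}-\frac{R^2}{\tau^2}\Bigr)\|v-\cb\|^2\le1,
\end{equation}
and the last inequality is strict unless $v=\cb$.

\textbf{(II) Playing $\cb$ secures $1/n$.}
For any $s_{\setminus i}$, Jensen's inequality for $x\mapsto1/x$ gives
\begin{equation}\label{eq:secure}
 u_i(\cb,s_{\setminus i})
 =\E\biggl[\frac1{1+\sum_{j\ne i}e^{\langle c,s_j-\cb\rangle/\tau}}\biggr]
 \ge\frac1{1+\sum_{j\ne i}M(s_j)}\ge\frac1n,
\end{equation}
and the last inequality is strict unless $s_j=\cb$ for all $j\ne i$.

Thus if one producer deviates from $(\cb,\dots,\cb)$, each of the others earns more
than $1/n$. Utilities sum to one, so the deviator earns less than $1/n$. Hence
$\epsilon_\tau=0$ and $\Psi(\cb)=\{\cb\}$, which gives (a), (b), and (c) with any
$\tau_0>2R^2/m$.
\end{proof}

\subsection{Uniqueness and the threshold}

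\uniqueCor*

\begin{proof}
Only uniqueness remains. In an MNE, each producer expects at least $1/n$ by
\eqref{eq:secure}, and hence exactly $1/n$. As switching to $\cb$ cannot earn
producer $i$ more than this, strictness in \eqref{eq:secure} forces $s_j=\cb$ almost
surely for all $j\ne i$. Apply this with $i=1$ and $i=2$.
\end{proof}

\sharpProp*

\begin{proof}
\textbf{(I) Sufficiency.}
Hoeffding's lemma \citep{hoeffding} states that $\E[e^X]\le\exp(\E[X]+L^2/8)$ if $X$
takes values in an interval of length $L$. For $X=\langle c,v-\cb\rangle/\tau$ we
can take $L=D\|v-\cb\|/\tau$, so
\[
 \log M(v)\le-\Bigl(\frac m{2\tau}-\frac{D^2}{8\tau^2}\Bigr)\|v-\cb\|^2 .
\]
If $\tau>D^2/(4m)$, then $M(v)<1$ for all $v\ne\cb$. This is the only consequence of
\eqref{eq:ratio} used above.

\textbf{(II) Sharpness.}
Let $P_c$ be uniform on the two points $(m,\pm D/2)$, so that $\cb=(1,0)$. For
$v=(\cos\theta,\sin\theta)$,
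\[
 \log M(v)=-\frac{m(1-\cos\theta)}\tau+\log\cosh\frac{D\sin\theta}{2\tau}
 =\Bigl(\frac{D^2}{8\tau^2}-\frac m{2\tau}\Bigr)\theta^2+O(\theta^4).
\]
If $\tau<D^2/(4m)$, we can therefore fix $v$ with $M(v)>1$. With
$t=\langle c,v-\cb\rangle/\tau$,
\[
 n\,u_1(v,\cb,\dots,\cb)=\E\Bigl[\frac{ne^t}{e^t+n-1}\Bigr]\longrightarrow M(v)>1
 \qquad(n\to\infty),
\]
so $v$ is a profitable deviation for all large $n$.
\end{proof}

\subsection{Mixed equilibria}

\counterProp*

\begin{proof}
Each consumer goes to the producer at the smaller angular distance. Let $x_\eta$ be
the unit vector at angle $\frac{2\pi}3+\eta$. For each fixed $y\in S^1$, the utility
$u_1(x_\eta,y)$ is constant for all sufficiently small $\eta>0$. Put
\[
 a(y)\coloneqq11\,u_1(c_1,y),\qquad
 b(y)\coloneqq11\lim_{\eta\downarrow0}u_1(x_\eta,y).
\]
The table covers every $y$. The three summands in each entry are the weights that
producer~1 receives from $c_1$, $c_2$, and $c_3$.
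\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{cccc}
\toprule
\text{angle of }y & a(y) & b(y) & 3a(y)+b(y)\\
\midrule
0                           & \frac52+\frac32+\frac32 & 0+3+3 & 45/2\\
(0,\frac{2\pi}3)            & 5+0+3                   & 0+3+3 & 30\\
\frac{2\pi}3                & 5+0+\frac32             & 0+0+3 & 45/2\\
(\frac{2\pi}3,\frac{4\pi}3) & 5+0+0                   & 5+3+0 & 23\\
\frac{4\pi}3                & 5+\frac32+0             & 0+3+0 & 45/2\\
(\frac{4\pi}3,2\pi)         & 5+3+0                   & 0+3+0 & 27\\
\bottomrule
\end{array}
\]
For any mixed strategy $\mu$ of the opponent, bounded convergence gives
\[
 \lim_{\eta\downarrow0}\E_{y\sim\mu}
 \bigl[\tfrac34u_1(c_1,y)+\tfrac14u_1(x_\eta,y)\bigr]
 =\frac{\E_{y\sim\mu}[3a(y)+b(y)]}{44}\ge\frac12+\frac1{88}.
\]
Hence $\sup_x\E_{y\sim\mu}[u_1(x,y)]\ge\frac12+\frac1{88}$, and the same holds for
producer~2 by symmetry. In any mixed profile some producer earns at most $\frac12$,
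and that producer can gain more than $\epsilon$.
\end{proof}

\existProp*

\begin{proof}
Write $p(c;x,y)$ for $p_1(c)$ at the profile $(x,y)$, where $y=(y_2,\dots,y_n)$. Let
$U(x,\mu)$ be its expectation when $c\sim P_c$ and $y\sim\mu^{\otimes(n-1)}$ are
independent. Every producer earns $1/n$ at $(\mu,\dots,\mu)$, so it suffices to find
$\mu$ with $U(x,\mu)\le1/n$ for all $x$. We use the theorem of
\citet[Theorem~2]{nash} that a finite symmetric game has an MNE in which all players
use the same mixed strategy. This settles $d=1$, so let $d\ge2$.

\textbf{(I) Finite approximation.}
Take finite sets $A_1\subset A_2\subset\cdots$ whose union is dense in $S^{d-1}$, and
let $\mu_k$ be a symmetric equilibrium strategy of the game restricted to $A_k$. By
compactness of the sphere, we may pass to a subsequence along which $\mu_k$ converges
weakly to some $\mu$.

Call $x$ \emph{regular} if, for $P_c$-almost every $c$, the function
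$p(c;\cdot,\cdot)$ is continuous at $(x,y)$ for $\mu^{\otimes(n-1)}$-almost every $y$.
Given a regular $x$, choose $x_k\in A_k$ with $x_k\to x$. Then
$\delta_{x_k}\otimes\mu_k^{\otimes(n-1)}\to\delta_x\otimes\mu^{\otimes(n-1)}$ weakly.
The continuous mapping theorem for each fixed $c$, followed by bounded convergence in
$c$, gives
\[
 U(x,\mu)=\lim_kU(x_k,\mu_k)\le1/n .
\]
If $\tau>0$, every $x$ is regular and we are done.

\textbf{(II) Hardmax ties.}
Let $\tau=0$. For $c=0$, the function $p(c;\cdot,\cdot)$ is constant. For $c\ne0$, it
is continuous at $(x,y)$ unless $\langle c,x\rangle=\langle c,y_j\rangle$ for some $j$.
For fixed $c\ne0$ and $y$, the set of such $x$ has surface measure zero. By Fubini's
theorem, almost every $x$ is regular, so regular points are dense.

Now fix any $x$. By assumption, almost every nonzero $c$ has a nonzero projection
onto $x^\perp$. Fubini's theorem therefore gives a vector $z\in x^\perp$ with
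$\langle c,z\rangle\ne0$ for almost every nonzero $c$. Since
$\|x\pm z/k\|=1+O(k^{-2})$, we can choose regular points
$x_k^\pm=x\pm z/k+o(1/k)$. For almost every $c$ and every $y$, we claim that
\[
 p(c;x,y)\le\liminf_k\tfrac12\bigl[p(c;x_k^+,y)+p(c;x_k^-,y)\bigr].
\]
This is immediate if $c=0$ or if the left side vanishes. If $x$ wins $c$ outright,
then so do both $x_k^\pm$ for large $k$. If $x$ ties for the highest score, the left
side is at most $\frac12$, and one of $x_k^\pm$ wins outright for large $k$ because
$\langle c,z\rangle\ne0$. This proves the claim. Fatou's lemma and step~(I) now give
$U(x,\mu)\le1/n$.
\end{proof}

\end{document}
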